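# DISTRIBUTION-FREE RECOVERY OF A SURFACE BY THIN PLATE SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the thin plate smoothing spline of order two in the plane, for designs that are not concentrated on a line. We prove an $L^2$ maximal inequality over the smoothing parameter $\lambda$, with a constant that does not depend on the design. For fixed designs in the unit square, it bounds the mean square error at the design points when $\lambda$ is selected separately at each point from a given range. For independent copies of $(X,Y)$ with $X$ in the unit square and $EY^2<\infty$, the estimate converges almost surely at almost every point with respect to the law of $X$. The convergence is uniform over $(\log n)^4/n\le\lambda\le b_n$, whenever $b_n\to0$. Neither a design density nor smoothness of the regression function is assumed. An example shows that moments of order less than two do not suffice, and that the sums of the absolute weights can be unbounded at almost every point.

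*AMS Subject Classifications:* Primary 62G08, 62G20; Secondary 41A15, 42B25.

*Key words and phrases:* Regression function; Thin plate spline; Irregular design; Maximal inequality; Strong pointwise consistency.

## 1. Introduction

Suppose that a function $g$ is observed with noise,

$$Y_i=g(x_i)+\zeta_i,\qquad i=1,\dots,n,$$

at points of $[0,1]^2$ that do not all lie on one line. The thin plate spline $g_{n,\lambda}$ of Duchon (1977) is the function minimizing

$$\frac1n\sum_{i=1}^n(Y_i-u(x_i))^2+\lambda J(u),\qquad J(u)=\int_{\mathbb R^2}|D^2u|^2dx. \tag{1.1}$$

It is a linear estimate,

$$g_{n,\lambda}(x)=\sum_{i=1}^nY_iw_{ni}(x), \tag{1.2}$$

whose weights take both signs.

Georgiev and Greblicki (1986) gave general conditions for the consistency of estimates of the form (1.2) on an interval; see Georgiev (1988) for several variables. The first of these conditions is

$$\sup_n\sum_{i=1}^n|w_{ni}(x)|<\infty. \tag{1.3}$$

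They argued that the amount of smoothing should follow the local spacing of the design. They also observed that, according to Silverman (1984), a spline makes such an adjustment by itself. Two questions arise. Is this adjustment good enough for every design? Is it safe to adjust the parameter further, point by point?

For kernel and nearest neighbor estimates with random design, consistency requires no regularity of the design; see Stone (1977), Devroye (1981), and Greblicki, Krzyżak and Pawlak (1984). The results for splines are more restricted. Utreras (1988) treats quasi-uniform multivariate designs. Eggermont and LaRiccia (2006) obtain almost sure bounds, uniform in $\lambda$, for smooth functions of one variable and design densities bounded above and below. Thorpe and Johansen (2018) prove pointwise convergence in probability when $g$ has a finite penalty. The closest distribution-free result is that of Kohler and Krzyżak (2001), which concerns the integrated error of a truncated multivariate spline. In approximation theory, almost everywhere convergence of spline projections is known for Lebesgue measure (Passenbrunner and Shadrin, 2014), and uniform boundedness is known for continuous positive densities (Keryan and Passenbrunner, 2020).

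In this paper we answer both questions for the estimate (1.1), in the ranges of $\lambda$ stated below. Section 2 contains the main result, a maximal inequality valid for all designs. Sections 3 and 4 apply it to fixed and to random designs. Section 5 shows that (1.3) can fail almost everywhere, so these results cannot be reached through that condition. Higher orders and higher dimensions are not treated.

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, unless stated otherwise. For a square $Q$, $\ell_Q$ is its side and $cQ$ is the closed concentric square of side $c\ell_Q$. Functions may take complex values. The product $v\cdot\xi$ is bilinear, and $v^*$ is the conjugate transpose of $v$. A quadratic form and its sesquilinear form are denoted by the same letter.

## 2. General maximal theorem

Let $\mu$ be a probability measure on $\mathbb R^2$ whose support is compact and not contained in a line. Denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the inner product and the norm of $L^2(\mu)$. Let $\mathcal H$ be the space of continuous functions with $J(u)<\infty$. For $f\in L^2(\mu)$, let $S_\lambda f$ minimize $\|f-u\|^2+\lambda J(u)$ over $\mathcal H$. Equivalently,

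$$(f-S_\lambda f,\varphi)=\lambda J(S_\lambda f,\varphi),\qquad\text{all }\varphi\in\mathcal H. \tag{2.1}$$

If $\mu$ is the empirical measure of the design and $f(x_i)$ is the mean of the observations taken at $x_i$, then $S_\lambda f=g_{n,\lambda}$.

**Theorem 1** *There is an absolute constant $C$ such that, for every such $\mu$ and every $f\in L^2(\mu)$,*

$$\Big\|\sup_{\lambda>0}|S_\lambda f|\Big\|\le C\|f\|.$$

**Remark 1** Since $S_\lambda$ does not preserve positivity, the maximal theorem for Markov semigroups (Stein, 1970) does not apply. The plane also presents a geometric difficulty. When the design lies close to a curve, the slope along the curve and the slope across it may be fitted on very different scales. The proof removes the value and the two slopes one after another. It uses complex slopes because the vector $(1,i)$ is orthogonal to no real direction.

Several ideas are borrowed. The perturbation in Lemma 3 adapts the Bellman function with a parameter of Culiuc and Treil (2019), who credit it to Nazarov. The partition and its anchors follow the keystone squares of Israel (2013) and of Fefferman, Israel and Luli (2014). The penalty (2.4) is modelled on the Reissner–Mindlin plate, and Lemma 5 uses a truncation of Stampacchia's type.

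We begin with some constructions. Fix integers $k_0\le k_1$, and put $\lambda_k=4^{-k}$. Below, the indices $k$ and $l$ run through $[k_0,k_1]$. Fix disjoint Borel sets $U_k$. Let $\Omega$ be a square with $\ell_\Omega^2>\lambda_{k_0}$ whose interior contains the support of $\mu$. Write $\|\cdot\|_0$ for the norm of $L^2(\Omega,dx)$. Put $H^2=H^2(\Omega)$ and, for a subspace $V\subset\mathbb C^2$, $H^1(V)=H^1(\Omega;V)$.

Let $\mathcal Q_k$ consist of the maximal half-open dyadic subsquares $Q$ of $\Omega$ satisfying

$$\mu(3Q)\le\lambda_k\ell_Q^{-2}. \tag{2.2}$$

This is a finite partition of $\Omega$, and $\mathcal Q_{k+1}$ refines $\mathcal Q_k$. We omit $k$ when it is fixed, and write $Q'\sim Q$ if the closures of two squares of $\mathcal Q$ meet. The following facts are verified in the Appendix.

- If $Q'\sim Q$, then $\ell_{Q'}\le2\ell_Q$.
- There is a smooth nonnegative partition of unity $\{\chi_Q\}$ on $\Omega$ such that $\chi_Q\gtrsim1$ on $Q$, $\chi_Q=0$ outside $\frac32Q$, and $|D^j\chi_Q|\lesssim\ell_Q^{-j}$ for $j\le2$.
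- Every $Q$ has an *anchor* $Q^\#\in\mathcal Q$, with

$$\ell_{Q^\#}+\operatorname{dist}(Q,Q^\#)\lesssim\ell_Q,\qquad \mu(Q^\#)\gtrsim\lambda\ell_{Q^\#}^{-2}. \tag{2.3}$$

Put $Q^*=C_0Q\cap\Omega$. The absolute constant $C_0$ is chosen so that $Q^*$ contains the supports of $\chi_{Q'}$ and $\chi_{Q'^\#}$ for all $Q'\sim Q$. Define

$$A_Qf=\frac{\int f\chi_{Q^\#}d\mu}{\int\chi_{Q^\#}d\mu},\qquad m_Q=A_Qx,$$

and let $A_kf$ equal $A_Qf$ on $Q\in\mathcal Q_k$. For a vector field $v$, let $v_Q$ be its Lebesgue mean over $Q$, and let $v^\circ$ equal $v_Q$ on $Q$.

For $u\in H^2$ and $v\in H^1(\mathbb C^2)$ we use the penalty

$$P_k(u,v)=\lambda_k\big(\|D^2u\|_0^2+\|Dv\|_0^2\big)+\sum_{l\ge k}\Big(\frac32\Big)^{l-k}\lambda_l\sum_{Q\in\mathcal Q_l}|(\nabla u-v)_Q|^2. \tag{2.4}$$

Clearly $P_{k+1}\le\frac23P_k$.

Next, for $Q\in\mathcal Q_k$, define the real matrices

$$\begin{aligned}
W_Q&=\int\chi_Q\,(x-m_Q)(x-m_Q)^Td\mu+\lambda\ell_Q^{-2}\sum_{Q'\sim Q}(m_{Q'}-m_Q)(m_{Q'}-m_Q)^T,\\
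G_Q&=\int_{Q\cap U_k}(x-m_Q)(x-m_Q)^Td\mu .
\end{aligned}$$

By (2.2), $0\le G_Q\lesssim W_Q\lesssim\lambda I$. Let $W_k$ and $G_k$ be the matrix functions equal to $\ell_Q^{-2}W_Q$ and $\ell_Q^{-2}G_Q$ on $Q$. Write

$$W[v,\psi]=\int_\Omega\psi^*Wv\,dx,\qquad W[v]=W[v,v],$$

and similarly for $G$. Put

$$N_k(\psi)=W_k[\psi]+\lambda_k\|D\psi\|_0^2.$$

Since $W$ is constant on each square, Poincaré's inequality gives

$$W[v,\psi]=W[v^\circ,\psi^\circ]+W[v-v^\circ,\psi-\psi^\circ],\qquad W[v-v^\circ]\lesssim\lambda\|Dv\|_0^2. \tag{2.5}$$

The estimates that concern a single level $k$ are collected in the first lemma, which is proved in the Appendix.

**Lemma 1** (a) *Let $d_Q=\sup_{x\in Q^*}|u(x)-A_Qu-v_Q\cdot(x-m_Q)|$. Then*

$$\sum_Q\lambda\ell_Q^{-2}d_Q^2\lesssim P(u,v).$$

(b) *For $\psi\in H^1(\mathbb C^2)$, the function $T\psi=\sum_Q\chi_Q\,\psi_Q\cdot(x-m_Q)$ satisfies*

$$\|T\psi\|^2+P(T\psi,\psi)\lesssim N(\psi).$$

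(c) *If $y\in L^2(\mu)$ and $|(y,\varphi)|\le\delta P(\varphi,0)^{1/2}$ for all $\varphi\in H^2$, then*

$$\sum_Q\lambda\ell_Q^{-2}|A_Qy|^2\lesssim\delta^2.$$

The next lemma turns an equation for a function into an equation for its slopes.

**Lemma 2** *Let $P(y,w)\le\delta^2$. Let $\Lambda$ be a conjugate linear functional on $H^1(V)$ such that*

$$|(y,\varphi)-\Lambda(\psi)|\le\delta P(\varphi,\psi)^{1/2},\qquad\text{all }\varphi\in H^2,\ \psi\in H^1(V).$$

*Then $|W[w,\psi]-\Lambda(\psi)|\lesssim\delta N(\psi)^{1/2}$ for all $\psi\in H^1(V)$.*

**Proof.** Taking $\psi=0$, we see that Lemma 1(c) applies to $y$. Together with part (a) and (2.2), it gives

$$\sum_Q\int\chi_Q|y-w_Q\cdot(x-m_Q)|^2d\mu\lesssim\delta^2.$$

Apply $A_{Q'}$, $Q'\sim Q$, to the expression defining $d_Q$. This shows that

$$|w_Q\cdot(m_{Q'}-m_Q)|\le d_Q+|A_Qy|+|A_{Q'}y|.$$

Hence the second summand of $W_Q$ contributes $O(\delta^2)$ to $W[w^\circ]$. By the Cauchy–Schwarz inequality and (2.5),

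$$|(y,T\psi)-W[w,\psi]|\lesssim\delta N(\psi)^{1/2}.$$

It remains to take $\varphi=T\psi$ in the hypothesis and use Lemma 1(b). □

We now let the level vary. Given bounded nonnegative quadratic forms $q_k$, let $(u_k,v_k)$ minimize

$$\Phi_k(u,v)=\|f-u\|^2+P_k(u,v)+\sum_{l\ge k}q_l(u,v)$$

over $H^2\times H^1(V)$. The minimizer exists and is unique. Indeed, $\mu$ is not carried by a line, so $\|u\|^2+P_k(u,v)$ defines an equivalent norm. When all $q_k$ vanish, we call these pairs the *$V$-solutions* for $f$. They satisfy

$$(f-u_k,\varphi)=P_k\big((u_k,v_k),(\varphi,\psi)\big),\qquad\varphi\in H^2,\ \psi\in H^1(V). \tag{2.6}$$

**Lemma 3** *For any $V$ and any $q_k$, we have $\sum_k(P_k+q_k)(u_k,v_k)\le3\|f\|^2$.*

**Proof.** Put $\Phi_{k_1+1}=0$. Then

$$\min\Phi_k-\min\Phi_{k+1}\ge(\Phi_k-\Phi_{k+1})(u_k,v_k)\ge\big(\tfrac13P_k+q_k\big)(u_k,v_k).$$

Sum over $k$, and note that $\min\Phi_{k_0}\le\Phi_{k_0}(0,0)=\|f\|^2$. □

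**Lemma 4** *For $f\in L^2(\mu)$, $u\in H^2$ and $v,\psi\in H^1(\mathbb C^2)$,*

$$\sum_k\|1_{U_k}A_kf\|^2\lesssim\|f\|^2, \tag{2.7}$$

$$\big|\,\|1_{U_k}(u-A_ku)\|-G_k[v]^{1/2}\big|\lesssim P_k(u,v)^{1/2}, \tag{2.8}$$

$$\sum_{l\ge k}G_l[\psi]\lesssim N_k(\psi). \tag{2.9}$$

**Proof.** Use Lemma 3 with $V=\{0\}$ and $q_k(u,v)=\|1_{U_k}u\|^2$. Put

$$y_k=f-\Big(1+\sum_{l\ge k}1_{U_l}\Big)u_k.$$

By the equation for the minimizer, Lemma 1(c) applies to $y_k$ with $\delta^2=P_k(u_k,0)$. For $x\in Q\in\mathcal Q_k$,

$$|A_Qf|\le|A_Qy_k|+2\sup_{Q^*}|u_k|\le|A_Qy_k|+2|u_k(x)|+4d_Q,$$

where $d_Q$ corresponds to $(u_k,0)$. Squaring and integrating over $U_k$, we get

$$\|1_{U_k}A_kf\|^2\lesssim(P_k+q_k)(u_k,0).$$

This proves (2.7).

Inequality (2.8) follows from Lemma 1(a), (2.2) and (2.5).

For (2.9), put $u=T_k\psi$, where $T_k$ is the operator $T$ at level $k$. By (2.8), (2.7) and the disjointness of the $U_l$,

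$$\sum_{l\ge k}G_l[\psi]\lesssim\|u\|^2+\sum_{l\ge k}P_l(u,\psi)\le\|u\|^2+3P_k(u,\psi).$$

Now apply Lemma 1(b). □

Our aim is to replace the fixed field $\psi$ in (2.9) by the solutions $v_l$. We do this first for scalar weights.

**Lemma 5** *Let $t_k$ be bounded nonnegative functions on $\Omega$ such that*

$$\sum_{l\ge k}\int_\Omega t_l|\psi|^2dx\le C_1N_k(\psi),\qquad\text{all }k,\ \psi\in H^1(V).$$

*Then the $V$-solutions for $f$ satisfy*

$$\sum_k\int_\Omega t_k|v_k|^2dx\le C_2\|f\|^2,$$

*where $C_2$ depends only on $C_1$.*

**Proof.** In this proof the constants may depend on $C_1$. Let $(\tilde u_k,\tilde v_k)$ be the minimizers for $q_k(u,v)=\int t_k|v|^2dx$, and put

$$\delta_k^2=2P_k(u_k,v_k)+2P_k(\tilde u_k,\tilde v_k).$$

By Lemma 3,

$$\sum_k\delta_k^2+\sum_k\int t_k|\tilde v_k|^2dx\lesssim\|f\|^2. \tag{2.10}$$

Fix $k$, and put $y=u_k-\tilde u_k$, $w=v_k-\tilde v_k$ and $\tau=\sum_{l\ge k}t_l$. Subtracting the equations for the two minimizers gives

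$$(y,\varphi)-\int\tau\,\psi^*\tilde v_k\,dx=-P_k\big((y,w),(\varphi,\psi)\big).$$

Thus, by Lemma 2,

$$\Big|W[w,\psi]-\int\tau\,\psi^*\tilde v_k\,dx\Big|\lesssim\delta_kN(\psi)^{1/2},\qquad\psi\in H^1(V). \tag{2.11}$$

Let

$$\eta=\big(1-2C_1|\tilde v_k|/|w|\big)_+,$$

with $\eta=0$ where $w=0$. Both $\eta w$ and $\eta^2w$ are Lipschitz functions of the pair $(w,\tilde v_k)$. They therefore belong to $H^1(V)$, and

$$\lambda\|D(\eta w)\|_0^2+\lambda\|D(\eta^2w)\|_0^2\lesssim\delta_k^2.$$

Take $\psi=\eta^2w$ in (2.11). Then $W[w,\psi]=W[\eta w]$ and $N(\psi)\le N(\eta w)+C\delta_k^2$. Moreover,

$$\Big|\int\tau\,\psi^*\tilde v_k\,dx\Big|\le\frac1{2C_1}\int\tau|\eta w|^2dx\le\frac12N(\eta w).$$

It follows that

$$N(\eta w)\lesssim\delta_kN(\eta w)^{1/2}+\delta_k^2,$$

and so $N(\eta w)\lesssim\delta_k^2$. Finally, $|v_k|\le(1+2C_1)|\tilde v_k|+|\eta w|$, whence

$$\int t_k|v_k|^2dx\lesssim\int t_k|\tilde v_k|^2dx+\delta_k^2.$$

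The lemma follows from (2.10). □

Let $\mathbf e=(1,i)^T$ and $V_1=\mathbb C\mathbf e$. For every real symmetric matrix $B$,

$$\mathbf e^*B\mathbf e=\bar{\mathbf e}^*B\bar{\mathbf e}=\operatorname{tr}B. \tag{2.12}$$

Write each field as $w=a(w)\mathbf e+b(w)\bar{\mathbf e}$. The last lemma says that a field nearly orthogonal to $H^1(V_1)$ is nearly a scalar multiple of one fixed bounded field.

**Lemma 6** *For each $k$ there is a bounded field $\gamma=\gamma_k$ with the following property. If $w\in H^1(\mathbb C^2)$ satisfies $\lambda\|Dw\|_0^2\le\delta^2$ and*

$$|W[w,\psi]|\le\delta N(\psi)^{1/2},\qquad\text{all }\psi\in H^1(V_1),$$

*then $W[w-b(w)\gamma]\lesssim\delta^2$.*

**Proof.** Put $\omega=\operatorname{tr}W$ and $\omega'=\mathbf e^*W\bar{\mathbf e}$. By (2.12), $|\omega'|\le\omega$. The function $\omega$ is not identically zero, since $\mu$ is not a point mass. For scalar functions let

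$$\mathcal N(\alpha)=\int\omega|\alpha|^2dx+\lambda\|\nabla\alpha\|_0^2.$$

This is comparable to $N(\alpha\mathbf e)$. Define $\varepsilon\in H^1(\Omega)$ by

$$\mathcal N(\varepsilon,\alpha)=\int\omega'\bar\alpha\,dx,\qquad\text{all }\alpha\in H^1(\Omega). \tag{2.13}$$

The function $\varepsilon$ minimizes $\int_{\omega>0}\omega|\varepsilon-\omega'/\omega|^2dx+\lambda\|\nabla\varepsilon\|_0^2$. Projection onto the unit disc increases neither term, so $|\varepsilon|\le1$. Also, $\varepsilon$ solves a Neumann problem on a square and has a bounded Laplacian. By reflection and interior regularity, it is Lipschitz.

Let $\alpha$ be smooth. Testing (2.13) with $|\alpha|^2\varepsilon$ gives

$$\lambda\|\alpha\nabla\varepsilon\|_0^2\le2\lambda\|\alpha\nabla\varepsilon\|_0\|\nabla\alpha\|_0+2\int\omega|\alpha|^2dx,$$

and hence

$$\lambda\|\alpha\nabla\varepsilon\|_0^2\le4\mathcal N(\alpha). \tag{2.14}$$

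Put $\gamma=\bar{\mathbf e}-\varepsilon\mathbf e$, $a=a(w)$, $b=b(w)$ and $\beta=a+\varepsilon b$. Then $w-b\gamma=\beta\mathbf e$. Testing (2.13) with $\bar b\alpha$ gives

$$\int(\omega\varepsilon-\omega')b\bar\alpha\,dx=-\lambda\int\nabla\varepsilon\cdot(\bar\alpha\nabla b+b\nabla\bar\alpha)\,dx.$$

Since $W[w,\alpha\mathbf e]=\int(\omega a+\omega'b)\bar\alpha\,dx$, the terms containing $b\nabla\varepsilon$ cancel in $\mathcal N(\beta,\alpha)$. We are left with

$$\mathcal N(\beta,\alpha)=W[w,\alpha\mathbf e]+\lambda\int(\nabla a+\varepsilon\nabla b)\cdot\nabla\bar\alpha\,dx-\lambda\int\bar\alpha\,\nabla\varepsilon\cdot\nabla b\,dx.$$

By the hypotheses and (2.14), the right side is $O(\delta\mathcal N(\alpha)^{1/2})$. Smooth functions are dense, so $\mathcal N(\beta)\lesssim\delta^2$. □

**Proof of Theorem 1.** *Step 1.* Let $(u_k',v_k')$ be the $V_1$-solutions for $f$. By (2.12),

$$G_k[\psi]=\frac12\int(\operatorname{tr}G_k)|\psi|^2dx,\qquad\psi\in H^1(V_1).$$

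In view of (2.9), Lemma 5 applies with $t_k=\frac12\operatorname{tr}G_k$. Together with Lemma 3, it gives

$$\sum_k\big(G_k[v_k']+P_k(u_k',v_k')\big)\lesssim\|f\|^2. \tag{2.15}$$

Now let $(u,v)\in H^2\times H^1(\mathbb C^2)$ be any pair such that

$$|(f-u,\varphi)|^2\le P_k(u,v)P_k(\varphi,\psi),\qquad\varphi\in H^2,\ \psi\in H^1(V_1). \tag{2.16}$$

By (2.6), Lemma 2 applies to $(u-u_k',v-v_k')$ with $V=V_1$ and $\Lambda=0$. Since $b(v_k')=0$ and $G_k\lesssim W_k$, Lemma 6 then yields

$$G_k[v-v_k'-b(v)\gamma_k]\lesssim P_k(u,v)+P_k(u_k',v_k'). \tag{2.17}$$

*Step 2.* Put $t_l=\gamma_l^*G_l\gamma_l$. Fix $k$ and $\psi\in H^1(\mathbb C^2)$. Apply Step 1 to the function $T_k\psi$ in place of $f$, with $(u,v)=(T_k\psi,\psi)$. Condition (2.16) holds at every level, because its left side is zero. Thus, for $l\ge k$,

$$\int t_l|b(\psi)|^2dx=G_l[b(\psi)\gamma_l]\lesssim G_l[\psi]+G_l[v_l']+P_l(T_k\psi,\psi)+P_l(u_l',v_l').$$

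Summing, and using (2.9), (2.15) and Lemma 1(b), we obtain

$$\sum_{l\ge k}\int t_l|b(\psi)|^2dx\lesssim N_k(\psi).$$

The matrix $W_k$ is real, so $N_k(\bar\psi)=N_k(\psi)$. Also $|b(\bar\psi)|=|a(\psi)|$. The same bound therefore holds for $a(\psi)$. Hence these $t_l$ satisfy the hypothesis of Lemma 5 with $V=\mathbb C^2$ and an absolute constant.

*Step 3.* Return to the original $f$, and let $(u_k,v_k)$ be its $\mathbb C^2$-solutions. They satisfy (2.16), by (2.6). By Step 2 and Lemma 5,

$$\sum_kG_k[b(v_k)\gamma_k]\lesssim\|f\|^2.$$

Now (2.17), (2.15) and Lemma 3 give $\sum_kG_k[v_k]\lesssim\|f\|^2$. Write

$$u_k=(u_k-A_ku_k)+A_kf-A_k(f-u_k).$$

Estimate the three terms on $U_k$ by (2.8), (2.7) and Lemma 1(c), respectively. The result is

$$\sum_k\|1_{U_k}u_k\|^2\lesssim\|f\|^2. \tag{2.18}$$

*Step 4.* Put $s_k=S_{\lambda_k}f$. The argument of Lemma 3, applied to $\|f-u\|^2+\lambda_kJ(u)$, gives

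$$\sum_k\lambda_kJ(s_k)\lesssim\|f\|^2. \tag{2.19}$$

Let $y=u_k-s_k$ on $\Omega$. It has an extension to the plane with $J(y)\lesssim\|D^2y\|_0^2$: subtract an affine function and apply the Sobolev extension theorem. The constant is invariant under scaling. Use this extension in (2.1), and use the pair $(y,\nabla y)$ in (2.6). Since $P_k(y,\nabla y)=2\lambda_k\|D^2y\|_0^2$, we get

$$\|y\|^2=(f-s_k,y)-(f-u_k,y)\lesssim\lambda_kJ(s_k)+P_k(u_k,v_k).$$

Thus (2.18) holds with $s_k$ in place of $u_k$. Choose for $U_k$ the set on which $\max_l|s_l|$ is first attained at $l=k$. This gives $\|\max_k|s_k|\|\lesssim\|f\|$.

Finally, let $\dot s_\lambda=\lambda\,\partial_\lambda S_\lambda f$. Differentiating (2.1) gives

$$(\dot s_\lambda,\varphi)+\lambda J(\dot s_\lambda,\varphi)=-\lambda J(S_\lambda f,\varphi),$$

so $\|\dot s_\lambda\|^2\le\lambda J(S_\lambda f)$. Since $J(S_\lambda f)$ is nonincreasing in $\lambda$,

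$$\Big\|\sup_{\lambda_k\le\lambda\le4\lambda_k}|S_\lambda f-s_k|\Big\|^2\le\log4\int_{\lambda_k}^{4\lambda_k}\|\dot s_\lambda\|^2\frac{d\lambda}{\lambda}\lesssim\lambda_kJ(s_k).$$

Sum these bounds by (2.19), and let $k_0\to-\infty$ and $k_1\to\infty$. □

**Corollary 1** *For $a,b>0$,*

$$\Big\|\sup_{\lambda\ge a}|S_\lambda f|\Big\|\lesssim\|S_af\|,\qquad\Big\|\sup_{\lambda\le b}|S_\lambda f-f|\Big\|\lesssim\|S_bf-f\|. \tag{2.20}$$

*In particular, $S_\lambda f\to f$ $\mu$-almost everywhere as $\lambda\to0$.*

**Proof.** Equation (2.1) implies $\lambda S_\lambda(I-S_a)=a(I-S_\lambda)S_a$ for all $a,\lambda>0$. Hence

$$S_\lambda f=\Big[\frac a\lambda I+\Big(1-\frac a\lambda\Big)S_\lambda\Big]S_af,\qquad f-S_\lambda f=\Big[I-\Big(1-\frac\lambda b\Big)S_\lambda\Big](f-S_bf).$$

Now (2.20) follows from Theorem 1. Moreover,

$$\|S_bf-f\|^2\le\inf_{\varphi\in\mathcal H}\big(\|f-\varphi\|^2+bJ(\varphi)\big). \tag{2.21}$$

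The right side tends to zero with $b$, because $\mathcal H$ is dense in $L^2(\mu)$. The second supremum in (2.20) is monotone in $b$, so it tends to zero almost everywhere. □

## 3. Fixed design

In this section $x_1,\dots,x_n$ are arbitrary nonrandom points of $[0,1]^2$, not all on one line. They may be repeated and may change with $n$. The errors $\zeta_i$ are uncorrelated, with mean zero and variances at most $\sigma^2$.

**Theorem 2** *For $0<a\le b\le1$,*

$$\frac1n\sum_{i=1}^nE\sup_{a\le\lambda\le b}\big[g_{n,\lambda}(x_i)-g(x_i)\big]^2\lesssim\inf_{\varphi\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n|g(x_i)-\varphi(x_i)|^2+bJ(\varphi)\Big\}+\frac{\sigma^2}{n\sqrt a}.$$

*If $g$ is continuous on $[0,1]^2$, $b=b_n\to0$ and $a=a_n$ satisfies $n\sqrt{a_n}\to\infty$, then the left side tends to zero, uniformly over all such designs.*

**Remark 2** The supremum is inside both the sum and the expectation. The bound therefore covers any choice of $\lambda\in[a,b]$ that depends on the point and on the data. One example is the nearest neighbor choice $\lambda(x)=k_nr_n^2(x)/n$, clipped to $[a,b]$, where $r_n(x)$ is the distance from $x$ to its $k_n$-th nearest design point. In view of (2.2), this is an analogue of the bandwidth proposed by Georgiev and Greblicki (1986). No condition on the gaps of the design is needed.

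**Proof of Theorem 2.** Let $\mu$ be the empirical measure, and let $\zeta$ be the function formed by the mean errors at the design points. By (2.20), the left side is at most a constant times

$$\|S_bg-g\|^2+E\|S_a\zeta\|^2.$$

The first term is bounded by (2.21).

Let $K$ be the reproducing kernel of $\|u\|^2+aJ(u)$. The weights for $\lambda=a$ are $K(x,x_i)/n$, so the sum of their squares is at most $K(x,x)/n$. It remains to show that $\int K(x,x)\,d\mu\lesssim a^{-1/2}$.

Divide $[0,1]^2$ into equal squares $Q$ of side $h\asymp a^{1/4}$. On each $Q$, any $u\in\mathcal H$ is uniformly within $ChJ(u)^{1/2}$ of an affine function. Let $\kappa_Q(x)$ be the supremum of $|p(x)|^2$ over affine $p$ with $\int_Q|p|^2d\mu\le1$. Then $\int_Q\kappa_Q\,d\mu\le3$. For the design points in $Q$,

$$K(x,x)\lesssim\kappa_Q(x)\big(1+\mu(Q)h^2/a\big)+h^2/a.$$

Integration gives $\int K(x,x)\,d\mu\lesssim h^{-2}+h^2/a\lesssim a^{-1/2}$.

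The last assertion follows by approximating $g$ uniformly by smooth functions with compact support. □

## 4. Random design

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. Let $\mu$ be the law of $X$, and put $g(x)=E(Y\mid X=x)$. With probability one, the estimate is defined for all large $n$, provided that $\mu$ is not carried by a line.

**Theorem 3** *Let $X\in[0,1]^2$, let $\mu$ not be carried by a line, and let $EY^2<\infty$. Let $(\log n)^4/n\le b_n\to0$, and put*

$$e_n(x)=\sup_{(\log n)^4/n\le\lambda\le b_n}|g_{n,\lambda}(x)-g(x)|.$$

*Then $e_n(x)\to0$ almost surely, for $\mu$-almost all $x$. Moreover, $\int e_n^2\,d\mu\to0$ almost surely.*

The measure $\mu$ may be singular, $g$ may be discontinuous everywhere, and the estimate is not truncated. The range contains the usual choice $\lambda\asymp n^{-2/3}$. We do not claim that its lower end is optimal.

**Proof of Theorem 3.** By Corollary 1, it suffices to prove both assertions with $S_\lambda g$ in place of $g$. Constants may now depend on the distribution of $(X,Y)$.

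Fix $M=2^j$ and a dyadic number $\theta\le1$ with $M\theta\ge cj^4$, where $c>0$ is a small absolute constant. The blocks $M\le n\le2M$, $\theta\le\lambda\le2\theta$ cover the range of the theorem for large $n$. Give $\mathcal H$ the norm

$$\|u\|_\theta^2=\|u\|^2+\theta J(u).$$

Since $\mu$ is not carried by a line, $\sup_{[0,1]^2}|u|^2\le L\|u\|_\theta^2$ with $L=C/\theta\ge1$. Identify the forms

$$B_i^\lambda(u,\varphi)=u(X_i)\overline{\varphi(X_i)}+\lambda J(u,\varphi)$$

with operators on this space. Then $EB_i^\theta=I$.

We use Bernstein's inequality for operators (Tropp, 2015, Chapter 7; Minsker, 2017) in the following form. If $Z_i$ are independent, identically distributed, positive operators of rank at most one, with $\|Z_i\|\le L$ and $EZ_i\le I$, then

$$\Pr\Big\{\Big\|\frac1n\sum_{i\le n}(Z_i-EZ_i)\Big\|>\frac12\Big\}\le CL\exp(-c'n/L).$$

Let $\Gamma_n$ be the event that $\|n^{-1}\sum_{i\le n}B_i^\theta-I\|\le\frac12$, and let $\Gamma=\bigcap_{M\le n\le2M}\Gamma_n$. The probabilities of the complements of $\Gamma$ are summable over all blocks.

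Allow $\lambda$ to be complex, with $|\lambda-\frac32\theta|\le\theta$, and define the splines by their linear equations. Then $\|S_\lambda g\|_\theta\le2\|g\|$. On $\Gamma_n$, the real part of $\sum_{i\le n}B_i^\lambda$ is at least $nI/4$, so its inverse has norm at most $4/n$. The difference $\Delta_n=g_{n,\lambda}-S_\lambda g$ satisfies

$$\Big(\sum_{i\le n}B_i^\lambda\Big)\Delta_n=\sum_{i\le n}z_i,$$

where $z_i$ represents the functional $\varphi\mapsto Y_i\overline{\varphi(X_i)}-B_i^\lambda(S_\lambda g,\varphi)$. The $z_i$ are independent and centered, and $E\|z_i\|_\theta^2\lesssim L$. Therefore

$$E1_{\Gamma_n}\|\Delta_n\|_\theta^2\lesssim L/M. \tag{4.1}$$

For $M\le n<n'\le2M$,

$$\Big(\sum_{i\le n'}B_i^\lambda\Big)(\Delta_{n'}-\Delta_n)=\sum_{n<i\le n'}z_i-\sum_{n<i\le n'}B_i^\lambda\Delta_n.$$

On $\Gamma$ we have $\sum_{n<i\le n'}B_i^\theta\le3MI$. By the Cauchy–Schwarz inequality, the squared norm of the last sum above is then at most

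$$CM\sum_{n<i\le n'}B_i^\theta(\Delta_n,\Delta_n).$$

These $B_i^\theta$ are independent of $(\Gamma_n,\Delta_n)$ and have mean $I$. Using (4.1), we find

$$E1_\Gamma\|\Delta_{n'}-\Delta_n\|_\theta^2\lesssim(n'-n)L/M^2.$$

As in the Rademacher–Menshov inequality, write $\Delta_n-\Delta_M$ as a sum of increments over dyadic intervals, at most one of each length. This gives

$$E1_\Gamma\int\max_{M\le n\le2M}|\Delta_n(x)|^2d\mu\lesssim\frac{j^2}{M\theta}. \tag{4.2}$$

On $\Gamma$, $\Delta_n(x)$ is holomorphic in $\lambda$. By Cauchy's formula, its supremum over $[\theta,2\theta]$ is at most a constant times its quadratic mean on the circle $|\lambda-\frac32\theta|=\theta$. Hence (4.2) remains true with this supremum inside the integral.

Summation over $\theta$ gives $O(j^{-2})$, which is summable in $j$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. □

## 5. A divergent example

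The next theorem shows that the exponent two in Theorem 3 cannot be lowered. It also gives a design for which Theorem 3 applies to every square integrable response, although (1.3) fails at almost every point.

**Theorem 4** *Let $\lambda_n>0$ and $\lambda_n\to0$. There is a distribution with $X\in[0,1]^2$, $\mu$ not carried by a line, $Y=g(X)$, and $E|Y|^p<\infty$ for all $0<p<2$, that has the following property. For $\mu$-almost all $x$, each of the sequences*

$$\sum_{i=1}^n|w_{ni}(x)|\qquad\text{and}\qquad|g_{n,\lambda_n}(x)|$$

*has a subsequence tending to infinity in probability. Here the weights correspond to $\lambda_n$.*

**Proof.** Let $\xi_0,\xi_1,\dots$ be independent. Let $\xi_0$ be uniform on three noncollinear interior points of the square. For $k\ge1$, let $\xi_k$ be real and symmetric, with $|\xi_k|=\sqrt{k+1}$ with probability $p_k=1/(k+1)$ and $|\xi_k|=1$ otherwise. Thus $E\xi_k^2=2-p_k$. Put

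$$X=\xi_0+\Big(\sum_{k\ge1}\rho_k\xi_k,\ 0\Big),\qquad Y=\sum_{l\ge1}l\,\xi_{2^l-1}1_{\{|\xi_{2^l-1}|>1\}}.$$

The numbers $\rho_k>0$ will decrease so fast that $X$ lies in the square and determines all the $\xi_k$. The $l$-th term of $Y$ has $L^p$ norm $l2^{l/2-l/p}$. Hence $Y\in L^p$ for $p<2$, and almost surely only finitely many terms are nonzero.

Let $F_k=\xi_k1_{\{|\xi_k|=1\}}$. For an integrable function $F$ of the $\xi$'s, put

$$\Pi_kF=E(F\mid\xi_0,\dots,\xi_{k-1})+\frac{\xi_k}{2-p_k}E(F\xi_k\mid\xi_0,\dots,\xi_{k-1}).$$

We shall choose $\rho_k$ and an increasing sequence $n_k$ so that the following holds with probability at least $1-1/k$. For both $F=Y$ and $F=F_k$, and for all values $x$ of $X$,

$$\Big|\sum_iw_{n_ki}(x)F(X_i)-\Pi_kF(x)\Big|\le1. \tag{5.1}$$

Suppose that $\rho_1,\dots,\rho_{k-1}$ are chosen, and first omit from $X$ the terms after the $k$-th. The design is then carried by finitely many clusters of four collinear points. For large $n$, determine a small $\rho_k=\rho$ by

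$$\lambda_n=\rho^2\sqrt{\log(1/\rho)}.$$

For a vector $z$ of values at these points, let $\mathcal J_n(z)$ be $\lambda_n$ times the least value of $J$ among its interpolants. Let $Z$ be the space of vectors that are affine in $\xi_k$ on each cluster. In the next two estimates the constants may depend on $k$ and on $\rho_1,\dots,\rho_{k-1}$.

Sobolev's inequality on discs of radius $C\rho$ gives

$$\mathcal J_n(z)\ge c\lambda_n\rho^{-2}\operatorname{dist}(z,Z)^2,$$

and $\lambda_n\rho^{-2}\to\infty$. On the other hand, let $z\in Z$. Realize the constant on each cluster by a fixed bump function. Realize the slope by a linear function multiplied by a cutoff that decreases smoothly in $\log r$ between $r=C\rho$ and a fixed radius, where $r$ is the distance to the center of the cluster. The Hessian of this product is $O\big(|z|/(\rho r\log(1/\rho))\big)$ on that annulus. Hence

$$\mathcal J_n(z)\le C\lambda_n\Big(1+\frac1{\rho^2\log(1/\rho)}\Big)|z|^2\to0.$$

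By the law of large numbers, the empirical masses and the mean responses at the points converge to their population values. The two bounds on $\mathcal J_n$ show that the fitted vector converges in probability to the least squares projection on $Z$, which is $\Pi_kF$.

Fix $n_k$ so large that the error is at most $\frac12$ with probability at least $1-1/(2k)$. For fixed $n$, the weights are continuous in $x$ and in the noncollinear design. If all later $\rho$'s are small enough, restoring the omitted terms therefore gives (5.1). These requirements can be met successively.

Now $|F_k|\le1$ and $|\Pi_kF_k|\ge|\xi_k|/3$. Since $\sum p_k=\infty$, almost surely $|\xi_k|=\sqrt{k+1}$ for infinitely many $k$. Together with (5.1), this proves the assertion about the weights.

For $k=2^l-1$, $\Pi_kY$ equals $l\xi_k/(2-p_k)$ plus the sum of the first $l-1$ terms of $Y$. Its modulus tends to infinity almost surely. This proves the assertion about the estimate. □

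## Appendix

**Properties of the partition.** Let $Q^+$ be the dyadic parent of $Q\in\mathcal Q$. It violates (2.2), and $3Q^+\subset7Q$. Hence

$$\mu(7Q)\ge\mu(3Q^+)>\lambda/(4\ell_Q^2). \tag{A.1}$$

If $Q'\sim Q$ and $\ell_Q\le\ell_{Q'}/4$, then $3Q^+\subset3Q'$. Then $Q^+$ would satisfy (2.2), a contradiction. So neighboring sides differ by at most a factor of two. It follows that $\frac32Q$ meets only neighbors of $Q$, and that these dilated squares have bounded overlap. The functions $\chi_Q$ are obtained by normalizing smooth bumps that equal one on $Q$ and vanish outside $\frac32Q$.

To find an anchor, start at $Q$. Whenever the sevenfold dilate of the current square meets a smaller square of $\mathcal Q$, move to that square. The sides decrease geometrically, so the process stops at a square $Q_0$ within distance $C\ell_Q$ of $Q$. At most 81 squares of $\mathcal Q$ meet $7Q_0$, and none is smaller than $Q_0$. By (A.1), one of them has mass at least $\lambda/(324\ell_{Q_0}^2)$. By (2.2), its side is at most $18\ell_{Q_0}$. This square satisfies (2.3).

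**Proof of Lemma 1.** We first show that

$$P_k(u,v)\lesssim\lambda_k\Big(\|D^2u\|_0^2+\|Dv\|_0^2+\sum_{Q\in\mathcal Q_k}|(\nabla u-v)_Q|^2\Big). \tag{A.2}$$

Put $h=\nabla u-v$, and fix $R\in\mathcal Q_k$ and $s\ge0$ with $k+s\le k_1$. Let $\nu_j$ be the number of squares $Q\in\mathcal Q_{k+s}$ in $R$ with side $2^{-j}\ell_R$. Clearly $\nu_j\le4^j$. For $j\ge1$, the corresponding sets $3Q^+$ lie in $3R$ and have bounded overlap. Thus (A.1) and (2.2) give $\nu_j\lesssim4^{s-j}$.

Poincaré's inequality along the dyadic chain from $Q$ to $R$ gives $|h_Q-h_R|\lesssim j\|Dh\|_{L^2(R)}$. Consequently,

$$\sum_{Q\in\mathcal Q_{k+s},\,Q\subset R}|h_Q|^2\lesssim2^s(1+s)^2\big(|h_R|^2+\|Dh\|_{L^2(R)}^2\big).$$

Multiply by $(3/2)^s\lambda_{k+s}=(3/8)^s\lambda_k$, and sum over $R$ and $s$. This proves (A.2).

(a) The number $d_Q$ is at most the oscillation of $u(x)-v_Q\cdot x$ on $Q^*$. This set is a rectangle with both sides comparable to $\ell_Q$. The embedding of $W^{2,3/2}$ into the continuous functions, together with Poincaré's inequality, gives

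$$d_Q\lesssim\ell_Q|(\nabla u-v)_Q|+\ell_Q^2\Big(\ell_Q^{-2}\int_{Q^*}|D^2u|^{3/2}dx\Big)^{2/3}.$$

At every point of $Q$, the last average is at most a constant times $\mathcal M(1_\Omega|D^2u|^{3/2})$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Since the squares are disjoint and $\mathcal M$ is bounded on $L^{4/3}(dx)$, assertion (a) follows.

(b) Jensen's inequality gives $\|T\psi\|^2\le W[\psi^\circ]\le W[\psi]$. Put $p_Q=\psi_Q\cdot(x-m_Q)$. On $Q$,

$$T\psi-p_Q=\sum_{Q'\sim Q}\chi_{Q'}\big[(\psi_{Q'}-\psi_Q)\cdot(x-m_{Q'})-\psi_Q\cdot(m_{Q'}-m_Q)\big].$$

Hence, on $Q$,

$$|\nabla T\psi-\psi_Q|+\ell_Q|D^2T\psi|\lesssim\sum_{Q'\sim Q}\big(|\psi_{Q'}-\psi_Q|+\ell_Q^{-1}|\psi_Q\cdot(m_{Q'}-m_Q)|\big).$$

Poincaré's inequality on the rectangles $\frac32Q\cap\Omega$ gives

$$\sum_Q\sum_{Q'\sim Q}|\psi_{Q'}-\psi_Q|^2\lesssim\|D\psi\|_0^2.$$

The squares of the remaining terms, multiplied by $\lambda$, sum to at most $W[\psi^\circ]$. Now (b) follows from (A.2).

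(c) Put

$$c_R=\ell_R^2\lambda^{-1}\int\chi_Ry\,d\mu,\qquad\varphi=\sum_{R\in\mathcal Q}c_R\chi_R,\qquad\Sigma=\sum_R\lambda\ell_R^{-2}|c_R|^2.$$

Then $(y,\varphi)=\Sigma$, while $P(\varphi,0)\lesssim\Sigma$ by (A.2). Hence $\Sigma\lesssim\delta^2$.

If $Q^\#=R$, then (2.3) gives $|A_Qy|\lesssim|c_R|$. For a given $R$, the squares $Q$ with $Q^\#=R$ have $\ell_Q\gtrsim\ell_R$, and only boundedly many of them have any one side length. Thus

$$\sum_{Q^\#=R}\ell_Q^{-2}\lesssim\ell_R^{-2},$$

and (c) follows. □

## References

Culiuc, A. and S. Treil (2019). The Carleson embedding theorem with matrix weights. *Int. Math. Res. Not.* 2019, 3301–3312. arXiv:1508.01716.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9, 1310–1319.

Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In: *Constructive Theory of Functions of Several Variables*, Lecture Notes in Math. No. 571. Springer, Berlin, 85–100.

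Eggermont, P.P.B. and V.N. LaRiccia (2006). Uniform error bounds for smoothing splines. In: *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. 51, 220–237.

Fefferman, C., A. Israel and G.K. Luli (2014). Sobolev extension by linear operators. *J. Amer. Math. Soc.* 27, 69–145.

Georgiev, A.A. (1988). Consistent nonparametric multiple regression: the fixed design case. *J. Multivariate Anal.* 25, 100–110.

Georgiev, A.A. and W. Greblicki (1986). Nonparametric function recovering from noisy observations. *J. Statist. Plann. Inference* 13, 1–14.

Greblicki, W., A. Krzyżak and M. Pawlak (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* 12, 1570–1575.

Israel, A. (2013). A bounded linear extension operator for $L^{2,p}(\mathbb R^2)$. *Ann. of Math.* 178, 183–230.

Keryan, K. and M. Passenbrunner (2020). Orthoprojectors on perturbations of splines spaces. arXiv:2004.14365.

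Kohler, M. and A. Krzyżak (2001). Nonparametric regression estimation using penalized least squares. *IEEE Trans. Inform. Theory* 47, 3054–3058.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 111–119.

Passenbrunner, M. and A. Shadrin (2014). On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* 180, 77–89.

Silverman, B.W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

Stein, E.M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, Princeton.

Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–645.

Thorpe, M. and A.M. Johansen (2018). Pointwise convergence in probability of general smoothing splines. *Ann. Inst. Statist. Math.* 70, 717–744. arXiv:1506.08450.

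Tropp, J.A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Utreras, F.I. (1988). Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* 52, 1–27.
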